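\documentclass[11pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Near-optimal trend extraction under unknown oscillations\\ by singular spectrum analysis with oblique projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

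\begin{abstract}
Extraction of a polynomial trend is considered for a noisy time series that also contains an unknown series of finite rank, e.g., a sum of sinusoids. A closed-form variant of singular spectrum analysis (SSA) with projection is studied, which uses only the degree of the trend and the noise level. It is proved that its mean squared error on $N$ observations is at most a constant times the Cram\'er--Rao bound for $(1-\eta)N$ observations. The constant depends only on $\eta$ and the degree. The rank, the amplitudes and the spacing of the frequencies are arbitrary; for non-constant trends, the characteristic roots are required to be at distance at least $1/(2N)$ from $1$. As an application, the minimax risk under $k$ unknown sinusoids is found up to a factor polynomial in $k$. It passes from exponentially large values to the order $1/N$ at an explicit critical length. For long periods, this length is $0.8438\ldots$ times the largest admissible sum of the periods.
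\end{abstract}

\section{Introduction}

Singular spectrum analysis (SSA) splits a time series into a trend, oscillations and noise by decomposing the Hankel matrix of its lagged fragments \cite{GNZ}. The splitting is exact only under orthogonality conditions, which fail for a linear trend. For this reason, Golyandina and Shlemov \cite{GS} developed SSA with projection, where a trend of known form is extracted by projecting the rows and the columns of the matrix on fixed subspaces. In their experiments with a linear trend, this method was more accurate than least squares when the residual was a sinusoid, and less accurate when it was white noise. They recommend it for series in which the oscillations clearly dominate the noise.

The question behind this comparison is how accurately a trend can be extracted at all, when both kinds of residual are present and nothing is known about the oscillations. Consider the model
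\begin{equation}\label{eq:model}
x_n=t_n+s_n+\varepsilon_n,\qquad n=0,\ldots,N-1,
\end{equation}
where $t$ is a polynomial of degree less than $d$, $s$ is an unknown series of finite rank, and $\varepsilon$ is Gaussian white noise of variance $\sigma^2$. A linear filter that passes constants vanishes at finitely many frequencies only. Therefore, the error of any linear method, including regression and the projection part of SSA, is unbounded over this model. One may try to estimate $s$ and subtract it. However, its rank is unknown, and its frequencies cannot be estimated when they are close to each other or the amplitudes are small.

We show that these difficulties cost little as far as the trend is concerned. Let $a$ be the characteristic polynomial of $s$, and let $B_N(a)$ be the Cram\'er--Rao bound for a constant trend in the model of known rank. This bound cannot be improved uniformly in the amplitudes, even if the roots of $a$ are given in advance with arbitrarily high accuracy. The main result, Theorem~\ref{th:main}, states that a single estimate $\hat t$, which uses only $d$ and $\sigma$, satisfies
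\begin{equation}\label{eq:intro}
\Ex\max_{0\le n<N}|\hat t_n-t_n|^2\le C_d\,\eta^{-12d}\,B_{\lfloor(1-\eta)N\rfloor}(a),\qquad 6d/N\le\eta<1 .
\end{equation}
The constant does not depend on the rank, and there is no logarithmic factor, no separation condition and no signal-to-noise threshold. The only restriction, which is absent for $d=1$, is that the roots of $a$ are not closer than $1/(2N)$ to the root $1$ of the trend. For a sinusoid, it suffices that $N$ is at least one twelfth of the period.

The bound can be evaluated explicitly. We attach to $s$ a length $\Lambda$, which is additive over its components; a sinusoid of a long period $T$ contributes about $0.8438\,T$. If $N$ exceeds $\Lambda$ by a fixed proportion, then the mean squared error is of order $\sigma^2/N$ (Theorem~\ref{th:length}). The contribution of a sinusoid is sharp: below the critical length, the minimax risk is exponentially large in the number of sinusoids, and we find the exponent (Theorem~\ref{th:minimax}). If $\Lambda=o(N)$, then the same method with a shorter window is asymptotically equivalent to regression applied to the series with $s$ removed exactly (Theorem~\ref{th:eff}). Thus, one need not choose between resistance to oscillations and efficiency under noise.

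\smallskip
Let us compare these results with earlier ones. The classical theory of harmonic regression \cite{Hannan} and the perturbation theory of SSA \cite{Nekrutkin} treat a fixed set of components as $N\to\infty$. Finite-sample results on super-resolution assume separated frequencies \cite{Moitra} or restrict the noise. The closest of them is due to Batenkov, Goldman and Yomdin \cite{BGY}, who show that the amplitude of an isolated frequency is determined stably in the presence of a cluster. There the amplitudes are bounded above and below, the noise is smaller than a high power of the spacing in the cluster, and the constants depend on the rank. Without separation, Ostrovskii \cite{Ostrovskii}, continuing the work of Juditsky and Nemirovski \cite{JN}, estimates a whole signal of rank $r$ with squared error $r\sigma^2/N$ up to logarithms. The factor $r$ is unavoidable in that problem, and the estimate is not split into components. For known frequencies, angles between subspaces and condition numbers are studied in \cite{BDGY,Li,SU}, in the last paper by means of logarithmic potentials. We are not aware of an earlier guarantee that follows the Cram\'er--Rao bound for each configuration of roots, uniformly in the rank and the amplitudes.

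The estimate itself has classical ancestors. For $d=1$ it is the APES filter \cite{LS,SLL} at zero frequency with a ridge term, and in general it has the form of Khatri's estimate for growth curves \cite{Khatri}. Comparison of a data-driven filter with an ideal one is the approach of \cite{JN}, and cancellation of errors by row and column weights is familiar from \cite{SDID}.

The new step is the passage from the Cram\'er--Rao bound to the filters used by SSA. It is suggested by \cite[Theorem~1]{GS}, according to which the multiplicities of the roots kept by the row and the column projections add up. The Cram\'er--Rao bound is given by one filter of full length with doubled roots. SSA needs two filters of half the length with the original roots. We therefore have to take a square root of a polynomial that is not a square. This is done by the extension theorem of Ohsawa and Takegoshi \cite{OT}, in the manner of Demailly's approximation of plurisubharmonic functions \cite{Demailly}.

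\smallskip
The paper is organized as follows. Section~\ref{sec:info} introduces the notation and the lower bound. Section~\ref{sec:method} describes the method and contains the proof of \eqref{eq:intro}. In Section~\ref{sec:ex}, the bound is computed for sinusoids and exponentials, and the method is compared with regression. Section~\ref{sec:concl} gives conclusions and remaining questions.

\section{Necessary information}\label{sec:info}

\subsection{Series of finite rank and filters}

Denote by $\cP_d$ the space of real polynomials of degree less than $d$, and by $D$ the shift, $(Ds)_n=s_{n+1}$. In \eqref{eq:model}, we assume that $t\in\cP_d$ and that the real series $s$ is governed by a linear recurrence relation $a(D)s=0$. Here the \emph{characteristic polynomial} $a$ is real and monic, has degree $r$, and $a(1)\ne0$. The initial segments of length $N$ of all such series form a space $\cZ_N(a)\subset\R^N$. For example, a sinusoid of frequency $\omega\in(0,1/2)$ corresponds to
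\[
a_\omega(z)=z^2-2z\cos 2\pi\omega+1 .
\]
Multiple roots and roots off the unit circle are allowed.

A \emph{filter of length $L$} is a vector $u=(u_0,\ldots,u_{L-1})^\T\in\R^L$, which we identify with the polynomial $u(z)=\sum_i u_iz^i$. If $a$ divides $u$, then $u(D)s=0$. We call $u$ \emph{exact at} an integer $c\ge0$ if $(z-1)^d$ divides $u(z)-z^c$. In this case $\sum_iu_ip(i+j)=p(c+j)$ for all $p\in\cP_d$ and all $j$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|p\|_\infty=\max_{0\le n<N}|p(n)|$, and $C$ denotes constants that depend only on $d$. For $K\ge d$ and $p\in\cP_d$,
\begin{equation}\label{eq:poly}
\max_{|x|\le2K}\bigl(|p(x)|+K|p'(x)|\bigr)^2\le\frac CK\sum_{j=0}^{K-1}p(j)^2 .
\end{equation}
Indeed, after the substitution $x=Ky$ the averages on the right are positive definite quadratic forms on $\cP_d$, which converge to the squared norm of $L^2[0,1]$.

\subsection{SSA with projection}

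Let $L$ be the window length, $K=N-L+1$, and $d\le L\le K$. The \emph{trajectory matrix} of the series is $\bX=(x_{i+j})$, $0\le i<L$, $0\le j<K$. The trajectory matrix of the noise is denoted by $\bE$. Let the columns of $\bP\in\R^{L\times d}$ and $\bQ\in\R^{K\times d}$ be orthonormal bases of the vectors $(p(0),p(1),\ldots)^\T$, $p\in\cP_d$, in $\R^L$ and $\R^K$.

SSA with row projection \cite{GS} starts from the decomposition
\[
\bX=\bX\bQ\bQ^\T+\bX'.
\]
The first term is attributed to the trend, and the residual $\bX'$ is expanded by the singular value decomposition. The column projection $\bP\bP^\T\bX$ is used similarly, and the two can be combined.

\subsection{The Cram\'er--Rao bound}

Let $\mathbf 1$ be the vector of ones. The orthogonal complement of $\cZ_N(a^2)$ consists of the filters of length $N$ divisible by $a^2$. Hence we may define
\begin{equation}\label{eq:CR}
B_N(a)=\frac{\sigma^2}{\dist^2\bigl(\mathbf 1,\cZ_N(a^2)\bigr)}
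=\sigma^2\min\bigl\{\|F\|^2:\ F\in\R^N,\ a^2\mid F,\ F(1)=1\bigr\},
\end{equation}
with $B_N(a)=\infty$ for $N\le2r$. The space $\cZ_N(a^2)$ is tangent to the set of series of rank $r$ at any series with minimal polynomial $a$, see \cite{ZG}. So $B_N(a)$ is the Cram\'er--Rao bound for a constant trend when the rank is known. It also restricts biased estimates, as the following standard argument shows.

\begin{proposition}\label{pr:lower}
Let $\mathcal S$ be one of the following sets:
\begin{enumerate}
\item[(a)] the union of $\cZ_N(\tilde a)$ over real monic $\tilde a$ of degree $r$ in a neighbourhood of $a$;
\item[(b)] for $a=a_{\omega_1}\cdots a_{\omega_k}$ with distinct $\omega_j$, the set of sums of $k$ sinusoids with frequencies in given neighbourhoods of $\omega_1,\ldots,\omega_k$.
\end{enumerate}
Then any estimate $\tilde\beta$ of a constant trend $t_n=\beta$ satisfies $\sup_{\beta\in\R,\,s\in\mathcal S}\Ex(\tilde\beta-\beta)^2\ge B_N(a)$.
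\end{proposition}

\begin{proof}
Let $h$ be the projection of $\mathbf 1$ on $\cZ_N(a^2)$, extended so that $a(D)^2h=0$. We first find a smooth curve $s^{(\delta)}\in\mathcal S$ with velocity $h$ at $\delta=0$.

In case (a), take $s^{(0)}$ with minimal polynomial $a$. Its first $r$ shifts span all solutions of $a(D)s=0$, so $a(D)h=-p(D)s^{(0)}$ for some $p$ of degree less than $r$. Let $s^{(\delta)}$ solve $(a+\delta p)(D)s=0$ and have the same first $r$ terms as $s^{(0)}+\delta h$. The velocity satisfies the same inhomogeneous recurrence and the same initial conditions as $h$, and hence equals $h$.

In case (b), write $h_n=\sum_j[nA_j\cos(2\pi\omega_jn+\phi_j)+A'_j\sin(2\pi\omega_jn+\phi'_j)]$ and take
\[
s_n^{(\delta)}=\sum_j\bigl[\sin(\theta_jn+\phi_j)+\delta A'_j\sin(\theta_jn+\phi'_j)\bigr],\qquad\theta_j=2\pi\omega_j+\delta A_j .
\]

Fix $\beta_0>0$. The set $\mathcal S$ is a cone, so for large $A$ the model contains the mean vectors $\beta\mathbf 1+As^{(-\beta/A)}$, $|\beta|\le\beta_0$. As $A\to\infty$, the Fisher information $\mathcal I(\beta)$ of this family tends uniformly to $\|\mathbf 1-h\|^2/\sigma^2=1/B_N(a)$. By the van Trees inequality \cite{GL} with the prior density $\beta_0^{-1}\cos^2(\pi\beta/(2\beta_0))$, the maximal risk is at least $(\sup\mathcal I+\pi^2/\beta_0^2)^{-1}$. Let $A\to\infty$ and then $\beta_0\to\infty$.
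\end{proof}

\subsection{The extension theorem}

We need the one-dimensional case of the Ohsawa--Takegoshi theorem \cite{OT}.

\begin{proposition}\label{pr:OT}
There is an absolute constant $C_0$ such that, for every subharmonic function $\varphi$ on $\mathbb C$ with $\varphi(0)=0$, some entire function $f$ satisfies $f(0)=1$ and
\[
\int_{\mathbb C}\frac{|f(\zeta)|^2e^{-2\varphi(\zeta)}}{(1+|\zeta|^2)^2}\,dA(\zeta)\le C_0 ,
\]
where $dA$ is the area measure.
\end{proposition}

\section{SSA with oblique projection}\label{sec:method}

We keep the row projection and let its residual determine how the rows are combined. Put $c=\lfloor L/2\rfloor$. Let $\hat u$ minimize
\begin{equation}\label{eq:J}
J(u)=\|u^\T\bX'\|^2+K\sigma^2\|u\|^2
\end{equation}
over the filters of length $L$ exact at $c$. The trend estimate is the polynomial $\hat t\in\cP_d$ with
\begin{equation}\label{eq:est}
(\hat t_c,\ldots,\hat t_{c+K-1})=\hat u^\T\bX\bQ\bQ^\T .
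\end{equation}
In other words, the series is filtered by $\hat u$ and a polynomial is fitted to the output. Section~\ref{sec:alg} expresses this through an oblique projection of the columns. We denote the error by $\Delta=\hat t-t\in\cP_d$.

\subsection{Separability}

The filter $\hat u$ need not annihilate $s$. The next lemma shows that the mere existence of annihilating filters of small norm is enough.

\begin{lemma}\label{lem:error}
Let $u\in\R^L$ and $v\in\R^K$ be divisible by $a$, and let $u$ be exact at $c$. Then
\begin{gather}
\sum_{j=0}^{K-1}v_j\Delta_{c+j}=\hat u^\T\bE v-\hat u^\T\bX'v,\label{eq:identity}\\
\bigl(\Ex J(\hat u)^2\bigr)^{1/2}\le(1+\sqrt3)K\sigma^2\|u\|^2.\label{eq:Jbound}
\end{gather}
If, in addition, $v$ is exact at $j$, then
\begin{equation}\label{eq:oracle}
\Ex\Delta_{c+j}^2\le8K\sigma^2\|u\|^2\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:est}, $\sum_jv_j\hat t_{c+j}=\hat u^\T\bX v-\hat u^\T\bX'v$. Since $\hat u$ is exact at $c$ and $v$ annihilates $s$, we have $\hat u^\T\bX v=\sum_jv_jt_{c+j}+\hat u^\T\bE v$. This gives \eqref{eq:identity}.

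The row $u^\T\bX$ is the sum of a polynomial row and $u^\T\bE$. Hence $\|u^\T\bX'\|\le\|u^\T\bE\|$ and
\[
J(\hat u)\le J(u)\le\|u^\T\bE\|^2+K\sigma^2\|u\|^2 .
\]
For any fixed $w\in\R^N$,
\begin{equation}\label{eq:moment}
\Ex(w^\T\varepsilon)^4\le3\sigma^4\|w\|^4 .
\end{equation}
By Minkowski's inequality, $(\Ex\|u^\T\bE\|^4)^{1/2}\le\sqrt3K\sigma^2\|u\|^2$, which proves \eqref{eq:Jbound}. In the same way, $(\Ex\|\bE v\|^4)^{1/2}\le\sqrt3L\sigma^2\|v\|^2$.

If $v$ is exact at $j$, the left side of \eqref{eq:identity} equals $\Delta_{c+j}$. Therefore,
\[
\Delta_{c+j}^2\le\bigl(\|\hat u\|\,\|\bE v\|+\|\hat u^\T\bX'\|\,\|v\|\bigr)^2\le J(\hat u)\Bigl(\frac{\|\bE v\|^2}{K\sigma^2}+\|v\|^2\Bigr).
\]
Take expectations and apply the Cauchy--Schwarz inequality, using $L\le K$ and $(1+\sqrt3)^2<8$.
\end{proof}

\begin{remark}
If $\sigma=0$ and $L\ge r+d$, then any minimizer $\hat u$ gives $\hat t=t$. Indeed, the filters $u$ and $v$ exist by the Chinese remainder theorem, so $J(\hat u)=0$ and the right side of \eqref{eq:identity} vanishes. Thus, exact separability requires no orthogonality.
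\end{remark}

\subsection{Filters with prescribed roots}

To construct the filters, we replace the logarithm of the modulus of a polynomial by a subharmonic function. The degree then becomes a real parameter and can be halved.

\begin{definition}
Let $\nu\ge0$ and let $a$ be a complex polynomial with $a(1)\ne0$. Denote by $\cA(\nu,a)$ the set of subharmonic functions $\varphi$ on $\mathbb C$ such that $\varphi(1)=0$,
\[
\varphi(z)\le\nu\log|z|+O(1)\ \text{ as }z\to\infty,\qquad
\varphi(z)\le\log|a(z)|+O(1)\ \text{ near each root of }a .
\]
Put $W(\nu,a)=\inf_{\varphi\in\cA(\nu,a)}\max_{|z|=1}\varphi(z)\in[0,\infty]$.
\end{definition}

By the maximum principle inside and outside the unit circle, every $\varphi\in\cA(\nu,a)$ satisfies
\begin{equation}\label{eq:growth}
\varphi(z)\le\max_{|w|=1}\varphi(w)+\nu\log\max(1,|z|).
\end{equation}

\begin{lemma}\label{lem:W}
The function $W$ has the following properties.
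\begin{enumerate}
\item[(a)] $W(\nu_1+\nu_2,a_1a_2)\le W(\nu_1,a_1)+W(\nu_2,a_2)$, and $W(k\nu,a^k)=kW(\nu,a)$ for integers $k\ge1$.
\item[(b)] For real $a$ and every integer $M\ge1$, we have $\sigma^2e^{4W(M/2,a)}\le MB_M(a)$.
\item[(c)] If $\nu>0$ and $W(\nu,a)=0$, then $|\mu-1|\ge1/(e\nu)$ for every root $\mu$ of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by adding and scaling the functions $\varphi$.

For (b), assume $B_M(a)<\infty$ and let $F$ be the minimizer in \eqref{eq:CR} for the length $M$. Then $\frac12\log|F|\in\cA(M/2,a)$, and $|F|^2\le M\|F\|^2$ on the unit circle.

For (c), we may assume that $\mu$ lies in the disc $|z-1|<1/\nu$. Let $\theta$ map this disc conformally onto the unit disc with $\theta(\mu)=0$, so that $|\theta(1)|=\nu|\mu-1|$. For $\varphi\in\cA(\nu,a)$, the function $\varphi-\log|\theta|$ is bounded above near $\mu$ and hence subharmonic in the disc. By \eqref{eq:growth} and the maximum principle, $-\log(\nu|\mu-1|)\le\max_{|z|=1}\varphi+1$. It remains to take the infimum over $\varphi$.
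\end{proof}

The next lemma returns from subharmonic functions to filters. The loss does not depend on the number of roots.

\begin{lemma}\label{lem:filter}
Let $a$ be real, $W=W(\nu,a)<\infty$ and $L\ge\nu+3d$. If $d\ge2$, assume that all roots of $a$ satisfy $|\mu-1|\ge1/(4L)$. Then for every integer $j\in[0,L]$ there is a filter $u$ of length $L$, divisible by $a$ and exact at $j$, such that
\[
\|u\|^2\le\frac CL\Bigl(\frac L{L-\nu}\Bigr)^{6d}e^{2W}.
\]
\end{lemma}

\begin{proof}
We use the variables $z$ and $\zeta=L(z-1)$ interchangeably.

\emph{Step 1: the roots.} Take $\varphi\in\cA(\nu,a)$ with $\max_{|z|=1}\varphi\le W+1$ and apply Proposition~\ref{pr:OT} in the variable $\zeta$. We obtain an entire function $f$ that equals $1$ at $\zeta=0$. The value of $|f|^2$ at a point is at most its mean over the $\zeta$-disc of radius $1$ around this point. Together with \eqref{eq:growth} and $\nu\le L$, this gives
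\begin{equation}\label{eq:f}
|f|\le e^b(1+|\zeta|)^2\max(1,|z|)^\nu\le e^{b+3|\zeta|},\qquad b=W+C\ge1 .
\end{equation}
Thus $f$ is a polynomial. Convergence of the integral at infinity implies $\deg f<\nu+1$. Near a root $\mu$ of $a$ of multiplicity $l$, the weight $e^{-2\varphi}$ is bounded below by a positive multiple of $|z-\mu|^{-2l}$, so $f$ vanishes there to order at least $l$. Hence $a$ divides $f$.

\emph{Step 2: a neighbourhood of $z=1$.} This step is needed only for $d\ge2$. Divide $f$ by $1-\zeta/\zeta_0$ for each of its zeros $\zeta_0$ in the disc $|\zeta|<1/4$. None of them is a root of $a$. The division does not increase $|f|$ for $|\zeta|\ge1/2$. By the maximum principle in $|\zeta|\le1/2$, the quotient satisfies \eqref{eq:f} with $b+2$ in place of $b$. We keep the notation $f$ and $b$ for the new polynomial and the new number.

Now $\log f$ is analytic in $|\zeta|<1/4$, vanishes at $0$ and has real part at most $2b$. The Borel--Carath\'eodory inequality gives
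\begin{equation}\label{eq:BC}
|\log f|\le32b|\zeta|\qquad\text{for }|\zeta|\le1/8 .
\end{equation}
In particular, $\log|f|\le b/2$ for $|\zeta|=1/64$. By \eqref{eq:f}, $\log|f|\le5b/4$ for $|\zeta|=b/12$. The three-circles theorem yields $\log|f|\le7b/8$ in the disc $|\zeta|^2\le b/768$, so $b^{d-1}|f|\le Ce^b$ in this disc. Outside it we use $b\le768|\zeta|^2$ and \eqref{eq:f}. In both cases,
\begin{equation}\label{eq:absorb}
b^{d-1}|f|\le Ce^b(1+|\zeta|)^{2d}\qquad\text{for }|z|=1 .
\end{equation}
For $d=1$, this inequality is already contained in \eqref{eq:f}.

\emph{Step 3: decay and exactness.} Put
\[
m=\Bigl\lfloor\frac{L-\nu}{3d}\Bigr\rfloor\ge1,\qquad H(z)=\Bigl(\frac{1+z+\dots+z^{m-1}}m\Bigr)^{3d}.
\]
On the unit circle,
\[
|H|\le\min\Bigl(1,\frac{2L}{m|\zeta|}\Bigr)^{3d}\le\Bigl(\frac{3L}{m(1+|\zeta|)}\Bigr)^{3d}.
\]
Let $g$ be the Taylor polynomial of degree $d-1$ of $z^j/(fH)$ at $\zeta=0$. If $d=1$, then $g=1$. If $d\ge2$, then the functions $z^j$, $1/H$ and, by \eqref{eq:BC}, $1/f$ are bounded by $C$ for $|\zeta|\le1/(32b)$. Cauchy's estimates give $|g|\le Cb^{d-1}(1+|\zeta|)^{d-1}$.

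The polynomial $u=fgH$ is divisible by $a$ and exact at $j$. Its degree is less than $\nu+d+3d(m-1)<L$. By \eqref{eq:absorb},
\[
|u|\le Ce^b(L/m)^{3d}(1+L|z-1|)^{-1}\qquad\text{for }|z|=1 .
\]
Parseval's identity and $L/m\le6dL/(L-\nu)$ give the required bound. Finally, replace the coefficients of $u$ by their real parts. This preserves divisibility and exactness and does not increase the norm.
\end{proof}

\subsection{Accuracy of the trend estimate}

\begin{theorem}\label{th:main}
Let $L=\lceil N/2\rceil$. If $d\ge2$, assume that all roots of $a$ satisfy $|\mu-1|\ge1/(2N)$. Then, for all $t\in\cP_d$, all $s\in\cZ_N(a)$ and all real $M\in[0,N-6d]$,
\begin{equation}\label{eq:mainW}
\Ex\|\hat t-t\|_\infty^2\le C\Bigl(\frac N{N-M}\Bigr)^{12d}\,\frac{\sigma^2}N\,e^{4W(M/2,a)} .
\end{equation}
In particular, for every integer $M$ with $1\le M\le N-6d$,
\begin{equation}\label{eq:mainCR}
\Ex\|\hat t-t\|_\infty^2\le C\Bigl(\frac N{N-M}\Bigr)^{12d}B_M(a).
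\end{equation}
The constant $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Put $\nu=M/2$ and assume $W(\nu,a)<\infty$. Since $L\ge N/2$, we have $L-\nu\ge3d$, $L/(L-\nu)\le N/(N-M)$ and $1/(2N)\ge1/(4L)$. Also, $L\le K\le L+1$. Lemma~\ref{lem:filter} provides a filter $u$ exact at $c$ and, for each $j=0,\ldots,K-1$, a filter $v$ exact at $j$, which we pad with zeros to the length $K$. By \eqref{eq:oracle}, each $\Ex\Delta_{c+j}^2$ is bounded by the right side of \eqref{eq:mainW}. Since $N<2K$, inequality \eqref{eq:poly} gives $\|\Delta\|_\infty^2\le CK^{-1}\sum_{j<K}\Delta_{c+j}^2$. This proves \eqref{eq:mainW}, and \eqref{eq:mainCR} follows by Lemma~\ref{lem:W}(b).
\end{proof}

The estimate depends neither on $a$ nor on $M$. Comparison with Proposition~\ref{pr:lower} shows that, in the worst case over the amplitudes, knowledge of the rank and of the approximate positions of the roots is worth at most a constant factor and an arbitrarily small fixed fraction of the observations.

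\begin{remark}
The upper bounds of this paper use the noise only through \eqref{eq:moment}. They therefore hold for any centered Gaussian noise with covariance matrix at most $\sigma^2\mathbf I$, e.g., for red noise of unknown spectrum with a known upper bound. In particular, overestimating $\sigma$ by a fixed factor changes only the constants.
\end{remark}

\subsection{Algorithm}\label{sec:alg}

Exactness at $c$ means that $u^\T\bP$ equals the row of $\bP$ with index $c$. Minimizing the quadratic form \eqref{eq:J} under this linear constraint, we arrive at the following algorithm.

\medskip
\noindent\textsc{Algorithm} (SSA with oblique projection).

\noindent\emph{Input:} the series, the number $d$, the noise level $\sigma>0$, the window length $L$ (by default, $\lceil N/2\rceil$).

\noindent\emph{Output:} the trend estimate $\hat t\in\cP_d$.
\begin{enumerate}
\item Form the trajectory matrix $\bX$ and the residual $\bX'=\bX-\bX\bQ\bQ^\T$.
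\item Compute $\bG=\bX'(\bX')^\T+K\sigma^2\mathbf I$.
\item Form the oblique column projector $\Pi=\bP(\bP^\T\bG^{-1}\bP)^{-1}\bP^\T\bG^{-1}$.
\item Take the row of $\Pi\bX\bQ\bQ^\T$ with index $c=\lfloor L/2\rfloor$ as $(\hat t_c,\ldots,\hat t_{c+K-1})$ and continue it as a polynomial.
\end{enumerate}

The algorithm takes $O(N^3)$ arithmetic operations. It involves no choice of rank and no grouping. The filters of Lemma~\ref{lem:filter} appear only in the proof.

\section{Examples}\label{sec:ex}

\subsection{One sinusoid or one exponential}

By Lemma~\ref{lem:W}(a), a bound for any series follows from the values of $W$ for elementary components. Related extremal problems for polynomials with prescribed zeros were studied in \cite{LSV,TV}. For $0<\rho<1$ and $0<\omega<1/2$, put
\[
\tau=\sqrt{\sin^2\pi\omega+\rho^2\cos^2\pi\omega}\in(\rho,1),\qquad
\Phi(\rho,\omega)=\artanh\frac\rho\tau-\frac{\artanh\tau}\rho,\qquad\Phi^+=\max(\Phi,0).
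\]

\begin{lemma}\label{lem:explicit}
\emph{(a)} $W(2/\rho,a_\omega)=2\Phi^+(\rho,\omega)$, and $\Phi$ decreases in $\omega$.

\emph{(b)} For every complex $\mu\ne1$, we have $W\bigl((1+|\mu|)/|1-\mu|,\ z-\mu\bigr)=0$.
\end{lemma}

\begin{proof}
Both parts use the same function. Let $0<\rho<1$, $0<\gamma\le1$ and $\Gamma=\{e^{i\theta}:\cos^2(\theta/2)\le\gamma\}$. The expression $1-4\gamma z/(1+z)^2$ lies in $[-\infty,0]$ exactly when $z\in\Gamma$. Off $\Gamma$, let $y(z)$ be its square root with positive real part. Define
\[
\chi(y)=\log\Bigl|\frac{1+y}{1-y}\Bigr|-\rho\log\Bigl|\frac{\rho+y}{\rho-y}\Bigr|,\qquad\psi(z)=\chi(y(z))+\log|z| .
\]
Since $\chi$ vanishes on the imaginary axis and at infinity, $\psi$ extends continuously to $\Gamma$ by zero. The value $y=1$ is taken only at $z=0$ and $z=\infty$, where $|1-y|$ is of order $|z|$ and $1/|z|$ respectively. Furthermore,
\[
y^2-\rho^2=\frac{p(z)}{(1+z)^2},\qquad p(z)=(1-\rho^2)(1+z)^2-4\gamma z .
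\]
It follows that $\psi-\rho\log|p|$ is harmonic in $\mathbb C\setminus\Gamma$ and that $\psi=2\log|z|+O(1)$ at infinity.

Locally, $\chi$ is the real part of an analytic function with derivative
\begin{equation}\label{eq:chi}
\frac{2(1-\rho^2)y^2}{(1-y^2)(y^2-\rho^2)} .
\end{equation}
This is positive for imaginary $y\ne0$, so $\chi>0$ immediately to the right of such points. Hence $\chi(y(z))$ is nonnegative near every point of $\Gamma$ where $y\ne0,\infty$, and it satisfies the sub-mean inequality at these points. The finitely many remaining points of $\Gamma$ are removable by continuity. Thus $\psi$ is subharmonic on $\mathbb C$.

On the rest of the unit circle, $y$ is real and $0<y\le y(1)=\sqrt{1-\gamma}$. By \eqref{eq:chi}, the function $\chi$ is negative on $(0,\rho)$ and increasing on $(\rho,1)$.

(a) Take $\gamma=(1-\rho^2)\cos^2\pi\omega$. Then $p=(1-\rho^2)a_\omega$, $y(1)=\tau$ and $\psi(1)=\chi(\tau)=-2\rho\Phi$. As $\tau$ increases in $\omega$, the function $\Phi$ decreases. The function $(\psi-\psi(1))/\rho$ belongs to $\cA(2/\rho,a_\omega)$, and its maximum on the unit circle is $2\Phi^+$.

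Conversely, let $\varphi\in\cA(2/\rho,a_\omega)$. The difference $\varphi-\psi/\rho$ is bounded above near the roots of $a_\omega$ and near infinity. It is therefore subharmonic on the Riemann sphere off $\Gamma$. The maximum principle at $z=1$ gives $2\Phi\le\max_\Gamma\varphi$. Together with $W\ge0$, this proves (a).

(b) If $\mu$ is real and $\mu\le0$, take $\varphi=\log|(z-\mu)/(1-\mu)|$. Otherwise, write $\mu=\kappa e^{i\alpha}$ with $\kappa>0$, and take $\rho=|1-\mu|/(1+\kappa)$ and $\gamma=\cos^2(\alpha/2)$. Then
\[
1-\rho^2=\frac{4\kappa\gamma}{(1+\kappa)^2}\le\gamma,\qquad p(w)=(1-\rho^2)(w-\kappa)(w-1/\kappa).
\]
Since $\sqrt{1-\gamma}\le\rho$, we have $\psi\le0$ on the unit circle, with equality at $e^{-i\alpha}\in\Gamma$. Put
\[
\varphi(z)=\frac{\psi(w)}{2\rho}+\frac12\log\Bigl|\frac{w-\kappa}{1-\kappa w}\Bigr|,\qquad w=e^{-i\alpha}z .
\]
The second term vanishes on the unit circle, and it vanishes identically if $\kappa=1$. If $\kappa\ne1$, it cancels the singularity of the first term at $w=1/\kappa$ and doubles the one at $w=\kappa$. In either case, $\varphi\in\cA(1/\rho,z-\mu)$ and $\varphi\le0$ on the unit circle.
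\end{proof}

Using $\tau^2-\rho^2=(1-\rho^2)\sin^2\pi\omega$ and $1-\tau^2=(1-\rho^2)\cos^2\pi\omega$, we find
\begin{equation}\label{eq:slope}
\frac{\partial\Phi}{\partial\rho}=\frac{\artanh\tau}{\rho^2}\ge\frac1\rho,\qquad
\lim_{\rho\to0}\Phi=-\infty,\qquad\lim_{\rho\to1}\Phi=\log\cot\pi\omega .
\end{equation}
For $\omega<1/4$, let $\rho_*$ be the unique zero of $\Phi(\cdot,\omega)$ and put $\ell(\omega)=4/\rho_*$. For $\omega\ge1/4$, put $\ell(\omega)=4$; in this case $|a_\omega|\le a_\omega(1)$ on the unit circle. The function $\ell$ is non-increasing, and in both cases
\begin{equation}\label{eq:ell}
W(\ell(\omega)/2,a_\omega)=0 .
\end{equation}

If $\omega\to0$ and $\rho=\pi\omega/\lambda$ with $\lambda>0$ fixed, then
\[
\Phi\to\log\frac{1+\sqrt{1+\lambda^2}}\lambda-\sqrt{1+\lambda^2}.
\]
The limit decreases strictly in $\lambda$ and vanishes at $\lambda_*=0.66274\ldots$, the Laplace limit known from Kepler's equation. Consequently,
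\[
\lim_{\omega\to0}\omega\,\ell(\omega)=4\lambda_*/\pi=0.8438\ldots
\]
For a yearly cycle in monthly data, $\ell(1/12)\approx10.3$.

\subsection{Critical length of the series}

Write the characteristic polynomial as $a=\prod_ja_{\omega_j}\prod_i(z-\mu_i)$, where the first product collects the non-real roots on the unit circle and factors are repeated according to multiplicity. Put
\[
\Lambda=\sum_j\ell(\omega_j)+2\sum_i\frac{1+|\mu_i|}{|1-\mu_i|}.
\]

\begin{theorem}\label{th:length}
If $N\ge\Lambda+6d$ and $L=\lceil N/2\rceil$, then for all $t\in\cP_d$ and $s\in\cZ_N(a)$,
\[
\Ex\|\hat t-t\|_\infty^2\le C\Bigl(1-\frac\Lambda N\Bigr)^{-12d}\,\frac{\sigma^2}N .
\]
\end{theorem}

\begin{proof}
Equality \eqref{eq:ell}, Lemma~\ref{lem:explicit}(b) and Lemma~\ref{lem:W}(a),(c) give
\begin{equation}\label{eq:zero}
W(\Lambda/2,a)=0,\qquad|\mu-1|\ge\frac2{e\Lambda}\quad\text{for every root }\mu\text{ of }a .
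\end{equation}
Hence \eqref{eq:mainW} applies with $M=\Lambda$.
\end{proof}

Let us show that $\ell$ cannot be replaced by a smaller function, and determine what happens for shorter series. Consider the minimax risk
\[
R=R(N,k,\omega)=\inf_{\tilde t}\ \sup_{t,s}\ \Ex\,\frac1N\sum_{n=0}^{N-1}(\tilde t_n-t_n)^2 .
\]
Here $\tilde t$ is an arbitrary estimate, $t\in\cP_d$, and $s$ is a sum of $k\ge1$ sinusoids with arbitrary amplitudes and phases and with frequencies in $[\omega,1/2)$.

\begin{theorem}\label{th:minimax}
If $N\le4k$, then $R=\infty$. If $N>4k$, then
\[
R\ge R_0:=\frac{\sigma^2}N\exp\bigl(8k\,\Phi^+(4k/N,\omega)\bigr).
\]
If $N\ge\max(5k,120d)$ and $\omega\ge1/(12N)$, then $R\le Ck^{12d}R_0$, and this bound is attained by $\hat t$ with $L=\lceil N/2\rceil$.
\end{theorem}

\begin{proof}
For a constant trend $\beta$, the loss is at least $(N^{-1}\sum_n\tilde t_n-\beta)^2$. Proposition~\ref{pr:lower}(b) gives $R\ge B_N(a_{\omega_1}\cdots a_{\omega_k})$ for any distinct $\omega_j\in(\omega,1/2)$. This is infinite for $N\le4k$. For $N>4k$, the filters divisible by $a^2$ have the basis $z^ia^2$, $0\le i<N-4k$, so $B_N(a)$ is continuous in $a$. Letting all $\omega_j\to\omega$ and using Lemmas~\ref{lem:W} and \ref{lem:explicit}, we obtain
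\[
R\ge B_N(a_\omega^k)\ge\frac{\sigma^2}N\exp\bigl(4kW(N/(2k),a_\omega)\bigr)=R_0 .
\]

For the upper bound, note that all roots satisfy $|\mu-1|\ge2\sin(\pi/(12N))>1/(2N)$. Take $M=N-6d-N/(20k)$. Then $M\ge0.9N$, $4k/M\le8/9$ and $N/(N-M)\le20k$. For any frequencies $\omega_j\ge\omega$,
\[
W(M/2,a_{\omega_1}\cdots a_{\omega_k})\le\sum_jW(M/(2k),a_{\omega_j})\le2k\,\Phi^+(4k/M,\omega).
\]
In view of \eqref{eq:mainW}, it remains to show that $\Phi^+(4k/M,\omega)-\Phi^+(4k/N,\omega)\le C/k$.

Suppose that $\rho\le8/9$ and $\Phi(\rho,\omega)\ge0$. If $\tau\le1.1\rho$, then $\tau<0.98$ and $\artanh\tau\le C\rho$. If $\tau>1.1\rho$, then $\Phi\ge0$ gives $\artanh\tau\le\rho\artanh(1/1.1)$. By \eqref{eq:slope}, $\partial\Phi/\partial\rho\le C/\rho$ in both cases. Hence the difference is at most $C\log(N/M)\le C(N-M)/N\le C/k$.
\end{proof}

\begin{corollary}
Let $N_*=k\,\ell(\omega)$. Then
\[
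R\ge\frac{\sigma^2}N\Bigl(\frac{N_*}N\Bigr)^{8k}\quad\text{for }N\le N_*,\qquad
\frac{\sigma^2}N\le R\le C\,\frac{\sigma^2}N\Bigl(1-\frac{N_*}N\Bigr)^{-12d}\quad\text{for }N\ge N_*+6d .
\]
\end{corollary}

\begin{proof}
If $4k<N\le N_*$, then integration of \eqref{eq:slope} from $\rho_*=4k/N_*$ to $4k/N$ gives $\Phi(4k/N,\omega)\ge\log(N_*/N)$. The lower bounds now follow from Theorem~\ref{th:minimax}. The upper bound follows from Theorem~\ref{th:length}, since $\Lambda\le N_*$.
\end{proof}

\subsection{SSA with oblique projection and regression}

Let $t^\circ\in\cP_d$ be the least-squares fit to the unobservable series $x-s=t+\varepsilon$. Its mean squared error is $d\sigma^2/N$, which is the minimax risk in the absence of oscillations.

\begin{theorem}\label{th:eff}
If $\lceil\Lambda\rceil+3d\le L\le N/2$, then for all $t\in\cP_d$ and $s\in\cZ_N(a)$,
\[
\Ex\|\hat t-t^\circ\|_\infty^2\le C\,\frac{\sigma^2}N\Bigl(\frac{\Lambda+1}L+\frac LN\Bigr).
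\]
\end{theorem}

\begin{proof}
Put $m=\lceil\Lambda\rceil+3d$. By \eqref{eq:zero}, Lemma~\ref{lem:filter} applies with $\nu=\Lambda/2$ to every length $l\ge m$ and gives filters of squared norm at most $C/l$. Using the lengths $L$ and $K$ in Lemma~\ref{lem:error}, and then \eqref{eq:poly}, we obtain
\begin{equation}\label{eq:apriori}
\Ex J(\hat u)\le\frac{CN\sigma^2}L,\qquad(\Ex\|\hat u\|^4)^{1/2}\le\frac CL,\qquad\Ex\|\Delta\|_\infty^2\le\frac{C\sigma^2}L .
\end{equation}
The length $m$ gives a filter $g$, divisible by $a$ and exact at $0$, with $\sum_i|g_i|\le\sqrt m\,\|g\|\le C$.

Fix $n\in\{0,\ldots,N-1\}$. Let $q\in\cP_d$ be defined by $\sum_{j<K}q(j)p(c+j)=p(n)$ for all $p\in\cP_d$. We also write $q$ for the vector $(q(j))_{j<K}$. Inequality \eqref{eq:poly} gives first $\|q\|^2\le C/N$ and then
\begin{equation}\label{eq:q}
|q(x)|\le C/N,\qquad|q'(x)|\le C/N^2\qquad\text{for }|x|\le N .
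\end{equation}
The filter $v(z)=g(z)\sum_{j=0}^{K-m}q(j)z^j$ has length $K$ and is divisible by $a$. By exactness of $g$, we have $v_j=q(j)$ for $m-1\le j\le K-m$. So $v-q$ has at most $2m$ nonzero entries, each bounded by $C/N$.

Write $t^\circ_n-t_n=w^\T\varepsilon$ with $w\in\R^N$, and put $\xi=\bE v-(w^\T\varepsilon)\mathbf 1\in\R^L$. Since $\bX'q=0$ and $\hat u^\T\mathbf 1=1$, identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:three}
\hat t_n-t^\circ_n=\sum_j(q(j)-v_j)\Delta_{c+j}-\hat u^\T\bX'(v-q)+\hat u^\T\xi .
\end{equation}
By \eqref{eq:apriori}, the second moments of the first two terms are at most $C(m/N)^2\sigma^2/L$ and $C(N\sigma^2/L)(m/N^2)$. Both are at most $C\sigma^2m/(NL)$.

For the third term, let $q^{(i)}\in\R^N$, $0\le i<L$, contain the vector $q$ in positions $i,\ldots,i+K-1$ and zeros elsewhere. Define $v^{(i)}$ in the same way, so that $\xi_i=(v^{(i)}-w)^\T\varepsilon$. Let $\bar q=(q(j-c))_{j<N}$. By \eqref{eq:q},
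\[
\|q^{(i)}-\bar q\|^2\le K(CL/N^2)^2+L(C/N)^2\le CL/N^2 .
\]
Both $w$ and $q^{(c)}$ represent evaluation at $n$ on $\cP_d$, and $w$ is a polynomial vector. Hence $w$ is the orthogonal projection of $q^{(c)}$ on the polynomial vectors, and $\|w-\bar q\|\le\|q^{(c)}-\bar q\|$. Since $\|v-q\|^2\le Cm/N^2$, it follows that $\|v^{(i)}-w\|^2\le CL/N^2$. By \eqref{eq:moment}, $(\Ex\|\xi\|^4)^{1/2}\le C\sigma^2L^2/N^2$. The Cauchy--Schwarz inequality and \eqref{eq:apriori} give $\Ex(\hat u^\T\xi)^2\le C\sigma^2L/N^2$.

This bounds the second moment of \eqref{eq:three} for each $n$. As $\hat t-t^\circ\in\cP_d$, inequality \eqref{eq:poly} completes the proof.
\end{proof}

Thus, if $\Lambda+1=o(L)$ and $L=o(N)$, the mean squared error of $\hat t$ is $(1+o(1))\,d\sigma^2/N$, and the usual confidence intervals of polynomial regression are asymptotically valid. This holds uniformly in the amplitudes. For example, any $o(N)$ sinusoids with bounded periods are admissible.

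\section{Conclusion}\label{sec:concl}

We considered SSA with projection in which the column projector is chosen from the residual of the row projection. With the window equal to half the length of the series, it extracts a polynomial trend with the accuracy prescribed by the Cram\'er--Rao bound, up to a constant factor and a small fraction of the length. The oscillations do not have to be counted, resolved or even detectable.

For sums of sinusoids, we obtained the minimax risk up to a power of their number, together with the sharp critical length. The worst case is a cluster of frequencies at the lower end of the admissible range. Far above the critical length, the method with a shorter window has the efficiency of regression.

Two questions remain. First, we do not know whether some estimate satisfies \eqref{eq:intro} with $B_N(a)$ on the right and a constant independent of the rank. In ill-conditioned cases $B_M(a)$ can be much larger than $B_N(a)$, and the exponent $12d$ has not been optimized. Second, the method uses the noise level up to a constant factor. It would be useful to obtain the same guarantees with this level estimated from the series.

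\end{document}
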